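\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Stability of Max-Age Job Assignment with\\ Adaptive Sampling of a Markov Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a slotted system in which a server keeps a job queue for each of $N$ users and feeds a Markov machine. The server samples the machine with a positive probability that depends arbitrarily on the set of non-empty queues. It gives a free machine to the non-empty queue with the largest age of job completion. Only sufficient conditions for stability were known for this policy. We give a test made of $N$ inequalities, each comparing an arrival rate with a throughput in a partly saturated system. Passing the test always implies stability. It is also necessary, boundary points included, if no three users have the same arrival rate. No monotonicity is assumed. For two users the test has a closed form, which shows that lowering an arrival rate can destroy stability. The restriction on ties cannot be dropped. With equal arrival rates at exactly the critical load, two users are never stable, but three can be. Sufficiently many identical users are stable at that load whenever the server samples faster, by a fixed margin, once some queue is empty.
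\end{abstract}

\section{Introduction}
An edge device that accepts offloaded jobs usually has work of its own. A server that dispatches jobs to it must therefore query it first, and queries are costly. When the availability of the device follows a Markov chain, the device is called a \emph{Markov machine} \cite{banerjee,liyanaarachchi}. Querying less often saves cost, but it also slows the service of the waiting jobs. Thus, the sampling policy determines how much traffic the server can carry.

Mitrolaris, Banerjee and Ulukus \cite{source} introduced unbounded job queues into this setting, together with the \emph{age of job completion}, which is the time since a user last had a job completed. The better of their two policies in simulations serves the non-empty queue of largest age. It samples with a probability $\mu(\cS)$ tuned separately for each set $\cS$ of non-empty queues. They gave a sufficient condition for its stability and observed numerically that the condition is not necessary.

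In this work, we ask exactly when this policy is stable. The difficulty is that the $2^N-1$ sampling probabilities are unrelated. A job in one queue may slow down or speed up every other queue, so the usual comparison with a more heavily loaded system is not valid. We show that the fairness of the max-age rule can replace that comparison. For Bernoulli arrivals, a non-degenerate machine and positive sampling probabilities, we prove the following.

First, we give a test with $N$ inequalities that is always sufficient for stability, and is also necessary if no three arrival rates are equal (Theorem~\ref{th:main}). Second, we put the test in closed form for two users, for equal arrival rates, and for constant sampling (Proposition~\ref{pr:closed} and Corollary~\ref{co:closed}). Third, we show that the restriction on ties is needed. Three or more users can be stable although every queue has zero drift while all queues are non-empty. Whether this happens depends on how fast the machine changes state, and not only on the mean time per job (Theorem~\ref{th:critical}). All proofs are in the appendices.

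\section{Related Works}
In \cite{banerjee,liyanaarachchi}, the authors studied tracking and job assignment for Markov machines without unbounded queues. In \cite[Proposition~2]{source}, the authors stated that max-age scheduling is stable if the total arrival rate is below a worst-case service rate for every set $\cS$. The recent survey \cite{survey} also reports sufficient conditions for this model. In \cite{sathya}, the authors found a stability condition for a single job queue that shares a processor with status updates.

Testing stability by saturating some of the queues is a classical idea. It underlies the induced chains of Malyshev and Menshikov \cite{fmm}, the dominant systems for random access \cite{rao,szpankowski}, and the analysis of token rings \cite{georgiadis}. Our test has the same form as the conditions in \cite{szpankowski,georgiadis}. The closest general result is \cite{bjl}, where the authors considered parallel queues with coupled service rates. Their sharp characterization assumes that the service rate of each queue decreases as the other queues grow. The arguments of \cite{rao,szpankowski,georgiadis} also rely on stochastic monotonicity, which fails in our model.

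Without monotonicity, much less is known. In \cite{jonckheere}, the authors gave criteria for piecewise constant drifts in two dimensions, and sufficient conditions in higher dimensions. In \cite{chernova}, the authors showed that the stability of a polling system can depend on an entire service time distribution. For general random walks in an orthant whose transitions depend on the set of non-zero coordinates, stability is undecidable \cite{gamarnik}.

We use two further known ideas. The first step of our induction averages a drift over a stable modulating chain, as in \cite{foss}. Our critical cases involve exit times of driftless walks from an orthant. These were studied in \cite{haneveld}, and in the capture problems of \cite{bramson}, where the finiteness of the mean capture time depends on the number of pursuers. Driftless walks in a quadrant can be positive recurrent \cite{fmm}, but we show that max-age scheduling needs three dimensions for this.

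In contrast to \cite{source,szpankowski,georgiadis,bjl}, we obtain a necessary and sufficient condition for any number of users without monotonicity, provided that no three arrival rates coincide.

\section{System Model and Problem Formulation}
We use the model of \cite{source}, and write $[k]=\{1,\dots,k\}$. At the end of each slot, user $i\in[N]$ receives a new job with probability $p_i\in(0,1)$, independently of everything else. We label the users so that
\begin{align}
p_1\ge p_2\ge\dots\ge p_N .
\end{align}
When the machine is not running a user's job, it is \emph{free} or \emph{internally busy}, and it switches between the two with probability $q\in(0,1)$ per slot. A job of user $i$ ends with probability $q_i\in(0,1]$ at the end of each slot of service, including the slot of its assignment. The machine then starts the next slot internally busy with probability $s\in(0,1)$, and free otherwise.

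Let $Q_i(t)$ be the number of jobs of user $i$ waiting for assignment at the start of slot $t$, and let $\cS(t)=\{i:Q_i(t)>0\}$. If no user's job is in service and $\cS(t)\neq\varnothing$, the server samples the machine with probability $\mu(\cS(t))\in(0,1]$. If it finds the machine free, it immediately assigns a job of the user in $\cS(t)$ whose last completion is oldest. Initial ties are broken in a fixed order. We write $\mu_k=\mu([k])$, and $\mu_{\min}$, $\mu_{\max}$ for the extreme values of $\mu(\cS)$.

Only the order of the ages matters, and service is not preempted. Thus, we can describe the policy by a \emph{list} of the users. An assignment goes to the first user in the list with a non-empty queue, and that user moves to the back. The queue lengths, the list and the true machine state form a Markov chain. Next, we define its partly saturated versions.

\begin{definition}
For $0\le k\le N$, the chain $\cM_k$ is obtained by treating the queues of users $1,\dots,k$ as always non-empty. Its state consists of $Q_{k+1},\dots,Q_N$, the list and the machine state. In particular, $\cM_0$ is the actual system.
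\end{definition}

In $\cM_k$, the saturated users are served in a cyclic order $\sigma$ that never changes. Let $z_\sigma$ be the following state: the unsaturated queues are empty, the machine is free, and the list is $k+1,\dots,N$ followed by the saturated users in the order $\sigma$, starting from user $1$. For $k=0$ there is one such state, which we call $z_0$.

\begin{definition}
The chain $\cM_k$ is \emph{stable} if, for every $\sigma$, the state $z_\sigma$ is positive recurrent and is reached almost surely from all states with order $\sigma$. If $\cM_k$ is stable and $k\ge1$, let $r_k(\sigma)$ be the long-run number of assignments per slot to each saturated user, and let $r_k=\min_\sigma r_k(\sigma)$.
\end{definition}

Note that $r_k$ does not depend on $p_1,\dots,p_k$. Our problem is to decide when $\cM_0$ is stable. Lemma~\ref{le:access} shows that this is the notion of stability used in \cite{source}.

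\begin{lemma}\label{le:access}
In $\cM_k$, the state $z_\sigma$ is accessible from every state with order $\sigma$. In $\cM_0$, every state with no job in service is accessible from $z_0$. The chain $\cM_0$ is stable if and only if the system is stable in the sense of \cite[Definition~3]{source}.
\end{lemma}

\section{Results}
\subsection{A Test for Stability}
We start with all users saturated and release them one at a time, beginning with the lightest. That is, for $k=N,N-1,\dots,1$, we check whether
\begin{align}
p_k<r_k, \label{eq:test}
\end{align}
and we stop at the first failure. In Theorem~\ref{th:main}, we show that this procedure is well defined, and we relate its outcome to stability.

\begin{theorem}\label{th:main}
The chain $\cM_N$ is stable. If (\ref{eq:test}) holds at the indices $N,\dots,k$, then $\cM_{k-1}$ is stable. Moreover:
\begin{enumerate}
\item[(a)] If (\ref{eq:test}) holds for all $k$, the system is stable, and the stationary queue lengths have exponential tails.
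\item[(b)] If the test stops at $k$ with $p_k>r_k$, the system is transient.
\item[(c)] If the test stops at $k$ with $p_k=r_k$, and at most two users have arrival rate $p_k$, the system is not stable.
\end{enumerate}
Thus, if no three users have the same arrival rate, the system is stable if and only if (\ref{eq:test}) holds for all $k$.
\end{theorem}

The idea behind (a) is as follows. The chain $\cM_{k-1}$ differs from $\cM_k$ only when queue $k$ is empty, and we have no control over the speed of the server at those times. However, a lighter user with a long queue is served at least as often as user $k$, and it gains extra turns when queue $k$ is empty. These extra turns compensate for any change of speed.

\begin{remark}
For rational parameters, the test can be run by a computer. The constants in Appendix~\ref{ap:suff} are computable from the parameters and from positive lower bounds on the earlier margins $r_j-p_j$. They give a computable exponential tail bound for the return time to $z_\sigma$. Hence, $r_k$ can be approximated to any accuracy by enumerating finite paths. This decides stability unless the test stops at an equality. We make no claim about the running time.
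\end{remark}

\subsection{Closed-Form Conditions}
Suppose that jobs are always available and the sampling probability is a constant $\mu$. The time from an assignment to user $i$ until the next assignment then has mean
\begin{align}
w_i(\mu)=\frac1{q_i}+\frac sq+2\left(\frac1\mu-1\right),
\end{align}
which is implicit in \cite[Theorem~3]{source}. Its probability generating function is
\begin{align}
\gamma_i(\mu,x)=\frac{q_ix}{1-(1-q_i)x}\cdot
\frac{\mu(1-s+s\beta)}{1-(1-\mu)x(1-q+q\beta)}, \label{eq:pgf}
\end{align}
where $\beta=qx/(1-(1-q)x)$. In Proposition~\ref{pr:closed}, we find the first two thresholds of the test.

\begin{prop}\label{pr:closed}
We have $r_N=1/\sum_{i=1}^Nw_i(\mu_N)$. If $N\ge2$ and $p_N<r_N$, then
\begin{align}
r_{N-1}=p_N+\frac{1-p_N/r_N}
{\sum_{i<N}w_i(\mu_N)+\frac{2(N-1)}{\Gamma}\big(\frac1{\mu_{N-1}}-\frac1{\mu_N}\big)}, \label{eq:second}
\end{align}
where $\Gamma=\prod_{i<N}\gamma_i(\mu_{N-1},1-p_N)$. Also, $r_k>p_{k+1}$ whenever $1\le k<N$ and $\cM_k$ is stable.
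\end{prop}

\begin{corollary}\label{co:closed}
Let $\rho(\mu)=\sum_ip_iw_i(\mu)$.
\begin{enumerate}
\item[(a)] For $N=2$, the system is stable if and only if $p_2<r_2$ and $p_1<r_1$, with $r_2$ and $r_1$ as in Proposition~\ref{pr:closed}.
\item[(b)] If all arrival rates equal $p$, the system is stable for $p<r_N$ and transient for $p>r_N$, whatever the values of $\mu(\cS)$ for $\cS\ne[N]$.
\item[(c)] The condition $\rho(\mu_{\min})<1$ is sufficient for stability, and $\rho(\mu_{\max})<1$ is necessary. Thus, for constant $\mu$, the system is stable if and only if $\rho(\mu)<1$.
\end{enumerate}
\end{corollary}

\subsection{Stability at the Critical Load}
We now consider the case $p=r_N$, which Corollary~\ref{co:closed}(b) leaves out. While all queues are non-empty, each user is then served exactly as fast as its jobs arrive. One might expect such a system never to be stable. Theorem~\ref{th:critical} shows otherwise.

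Let $T_{\rm r}$ be the duration of one round of $N$ jobs in $\cM_N$, measured from a completion. Its generating function is $\prod_i\gamma_i(\mu_N,x)$. Let $c_{\rm r}^2=\mathrm{Var}(T_{\rm r})/(\E T_{\rm r})^2$.

\begin{theorem}\label{th:critical}
Let all arrival rates equal $p=r_N$.
\begin{enumerate}
\item[(a)] The system is not stable if $\mu_N=\mu_{\max}$, or if
\begin{align}
c_{\rm r}^2\ge(N-2)(1-p). \label{eq:variance}
\end{align}
In particular, it is not stable for $N\le2$.
\item[(b)] Fix $q$, $s$, a common service rate $q_i=q_1$, and numbers $0<\mu_-<\mu_+\le1$. There is an $N_0$ such that the system is stable whenever $N\ge N_0$, $\mu_N=\mu_-$, and $\mu(\cS)\ge\mu_+$ for all non-empty $\cS\ne[N]$.
\item[(c)] Let $N=3$, $q=s=\frac12$, all $q_i=1$, and $\mu(\cS)=1$ for all non-empty $\cS\ne[3]$. The system is stable for all sufficiently small $\mu_3$.
\end{enumerate}
\end{theorem}

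Part (c) shows that ``at most two'' in Theorem~\ref{th:main}(c) is best possible. Together with Corollary~\ref{co:closed}(b), it also shows that the set of stable arrival rate vectors need not be open.

\begin{remark}
At the critical load, the queues are the gaps between $N$ independent arrival counts and one common count of rounds. With enough users, some gap closes in finite mean time, and the server then speeds up. Now take a stable system from part (b) and replace $(q,s)$ by $(\epsilon q,\epsilon s)$. Every mean $w_i(\mu)$ is unchanged. However, the internal busy time after a completion has second moment $s(2-\epsilon q)/(\epsilon q^2)$, so (\ref{eq:variance}) holds for small $\epsilon$. Thus, no criterion based on these means alone can decide critical ties. A full classification of critical ties among three or more users remains open.
\end{remark}

\section{Numerical Results}
The values in this section come from the formulas above. We begin with $N=2$, $q=s=\frac12$, $q_1=q_2=1$, $\mu(\{1\})=\mu(\{2\})=0.1$ and $\mu(\{1,2\})=1$. For $p_1\ge p_2$, the system is stable if and only if $p_2<\frac14$ and
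\begin{align}
p_1<p_2+\frac{(1-4p_2)(1-p_2)}{20+340p_2}.
\end{align}
The right side is $0.11$ at $p_2=0.1$, and about $0.054$ at $p_2=0.02$. Thus, the rates $(0.1,0.1)$ are stable, while the smaller rates $(0.1,0.02)$ are not. The condition of \cite[Proposition~2]{source} requires $p_1+p_2<0.05$, whereas the stable total rate comes arbitrarily close to $0.5$.

Next, we revisit the two four-user stability examples of \cite{source}. The first has $q=0.35$, $s=0.3$, service rates $(0.55,0.73,0.84,0.91)$ and arrival rates $(0.09,0.09,0.12,0.14)$. Here $\rho(\mu)\approx0.9608+0.88(1/\mu-1)$. The system is unstable if $\mu_{\max}\le0.957$, and stable if $\mu_{\min}\ge0.958$.

The second has $q=s=0.5$, service rates $(0.4,0.6,0.8,0.94)$ and arrival rates $(0.04,0.05,0.06,0.06)$. Here $\rho(\mu)\approx0.5322+0.42(1/\mu-1)$. The system is unstable if $\mu_{\max}\le0.473$, and stable if $\mu_{\min}\ge0.474$. In this example, the condition of \cite[Proposition~2]{source} fails for every sampling policy.

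\appendices

\section{Proof of Lemma~\ref{le:access}}
The following path in $\cM_k$ has positive probability. No job arrives until the unsaturated queues are empty. Users $k+1,\dots,N$ then receive one job each, every job arriving after the previous one is completed. If $k\ge1$, at least $k$ more jobs of saturated users are completed, until user $1$ is next. After the last completion, the machine is free. This path ends in $z_\sigma$.

From $z_0$, single jobs can likewise put the list in any order. The machine can then stay internally busy while the queues fill to any given lengths, and end either busy or free. This proves the second claim. It follows that $\cM_0$ is stable as soon as $z_0$ is positive recurrent.

The chain of \cite{source} records the queue lengths, the ages, the last known machine state and the time since it was known. It is called stable if it reaches its recurrent states almost surely and they are all positive recurrent. Suppose that $\cM_0$ is stable. From $z_0$, with positive probability, each user receives one job and has it completed on a fixed timetable. The chain of \cite{source} is then in a fixed state, whatever the past. That state has positive long-run frequency from every start, so the chain is stable.

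Conversely, suppose that $z_0$ is not positive recurrent. Since it is accessible from everywhere, no state of $\cM_0$ is positive recurrent. Every bounded set of queue lengths then has long-run frequency zero, so the chain of \cite{source} has no positive recurrent state. \hfill$\square$

\section{Proof of Theorem~\ref{th:main}: Sufficiency}\label{ap:suff}
Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line.

Call a function $f$ of the state \emph{regular} if $|f(z)-f(z')|\le C(1+\|Q-Q'\|_1)$ for all states $z,z'$ with queue vectors $Q,Q'$. For a transition operator $P$, define $f^{[T]}=\frac1T\sum_{t=0}^{T-1}P^tf$. Each queue changes by at most one per slot. Hence, if $f$ is regular, then $f^{[T]}-f$ is bounded, $f^{[T]}$ is regular, and
\begin{align}
(P-I)f^{[T]}=\tfrac1T(P^Tf-f). \label{eq:avg}
\end{align}
We prove the following property by downward induction on $k$.

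\smallskip
\noindent$(L_k)$: There are a regular function $V\ge0$ on the states of $\cM_k$ with $V\ge c\|Q\|_1-C$, and a finite set $F$, such that the one-step drift of $V$ is at most $-1$ outside $F$.
\smallskip

We first record its consequences, which are standard \cite{hajek}. We may assume that $F$ contains every $z_\sigma$. The increments of $V$ are bounded, so $Pe^{\lambda V}\le e^{-\lambda/2}e^{\lambda V}$ outside $F$ for small $\lambda>0$. Thus, from each initial state, $\sup_t\E e^{\lambda V}$ is finite and the hitting time of $F$ has an exponential tail. By Lemma~\ref{le:access} and the finiteness of $F$, the hitting and return times of $z_\sigma$ have exponential tails as well. Hence, $\cM_k$ is stable and its stationary queue lengths have exponential tails. For $k\ge1$, renewal theory also shows that, from any state of $F$, user $k$ receives on average at least $r_kt-C$ assignments in $t$ slots.

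Property $(L_N)$ holds with $V=0$, since $\cM_N$ is finite. It remains to show that $(L_k)$ and $\delta:=r_k-p_k>0$ imply $(L_{k-1})$. Let $P$ be the transition operator of $\cM_{k-1}$.

\emph{Step 1: A function that decreases unless $Q_k=0$.} Add to $\cM_k$ a coordinate $Q_k\in\mathbb Z$ that counts arrivals minus assignments of user $k$ and does not affect the dynamics. Let $P'$ be the resulting operator. It agrees with $P$ at all states with $Q_k\ge1$.

Let $f=V+Q_k/2$, and let $\tau\ge0$ be the time at which the $\cM_k$ component first lies in $F$. Before $\tau$, the drift of $f$ under $P'$ is at most $-\frac12\le-\frac\delta2$. On $\{\tau\le T\}$, the conditional mean change of $f$ from $\tau$ to $T$ is at most $C-\delta(T-\tau)/2$, by the consequences of $(L_k)$. Therefore, at every state,
\begin{align}
(P')^Tf-f\le C-\delta T/2 .
\end{align}
Take $T\ge4C/\delta$ and $U=\frac4\delta f^{[T]}$, with the average formed under $P'$. By (\ref{eq:avg}), $(P'-I)U\le-1$ everywhere. Since $U$ is regular, on the states of $\cM_{k-1}$ we have
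\begin{align}
(P-I)U\le-1+C_1\ind{Q_k=0} \label{eq:U}
\end{align}
for some $C_1>0$. On these states, we also have $U\ge c\|Q\|_1-C$.

\emph{Step 2: Fairness.} For $j>k$, define
\begin{align}
D_j=Q_j-Q_k+\ind{k\text{ precedes }j\text{ in the list}}.
\end{align}
Consider a slot of $\cM_{k-1}$ that starts with $Q_j>0$. An assignment to $k$ is possible only if $k$ precedes $j$, so it leaves $D_j$ unchanged. An assignment to $j$ lowers $D_j$ by one if $k$ precedes $j$, and leaves it unchanged otherwise. Other assignments do not affect $D_j$. Arrivals change its mean by $p_j-p_k\le0$.

Let $T_0=2N+1$, and suppose that $Q_j>T_0$. Then queue $j$ stays non-empty for $T_0$ slots. With probability at least some $c_0>0$, these slots contain $2N$ assignments and no arrival for user $k$. User $j$ receives at least one of any $N$ consecutive assignments, so it is then served at least twice. If $Q_k=0$ initially, user $k$ precedes $j$ at the second of these assignments. Hence,
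\begin{align*}
P^{T_0}D_j-D_j\le-c_0\ind{Q_k=0}\quad\text{if }Q_j>T_0 .
\end{align*}
Put $\tilde D_j=D_j^{[T_0]}$ for $j>k$, $\tilde D_k=0$, and $c_1=c_0/T_0$. For every $j\ge k$, the difference $\tilde D_j-(Q_j-Q_k)$ is bounded, and
\begin{align}
(P-I)\tilde D_j\le-c_1\ind{Q_k=0}\quad\text{if }Q_j>T_0. \label{eq:D}
\end{align}

\emph{Step 3: Combining the two.} For $0<\lambda\le1$, let
\begin{align*}
M=\frac1\lambda\log\sum_{j\ge k}e^{\lambda\tilde D_j},\qquad
\pi_j=e^{\lambda(\tilde D_j-M)}.
\end{align*}
The function $M$ is regular and non-negative, and the weights $\pi_j$ sum to one. The increments of the $\tilde D_j$ are bounded, so Taylor's formula gives
\begin{align*}
(P-I)M\le\sum_{j\ge k}\pi_j(P-I)\tilde D_j+C_2\lambda ,
\end{align*}
where $C_2$ does not depend on $\lambda$. Let $Q_{\max}=\max_{j\ge k}Q_j$. The indices with $Q_j\le T_0$ have total weight at most $Ce^{-\lambda Q_{\max}}$. By (\ref{eq:D}),
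\begin{align}
(P-I)M\le-c_1\ind{Q_k=0}+C_2\lambda+C_3e^{-\lambda Q_{\max}}. \label{eq:M}
\end{align}
In the drift of $U+(C_1/c_1)M$, the indicators in (\ref{eq:U}) and (\ref{eq:M}) cancel. Choose $\lambda$ with $C_1C_2\lambda/c_1\le\frac14$. The drift is then at most $-\frac12$ when $Q_{\max}$ is large. Doubling this function and adding a constant gives $(L_{k-1})$. This proves the first two claims of the theorem and part (a). \hfill$\square$

\section{Proof of Theorem~\ref{th:main}: Necessity}
Suppose that the test stops at $k$. Then $(L_k)$ holds. Choose $\sigma$ with $r_k(\sigma)=r_k$. Start $\cM_0$ in the state that agrees with $z_\sigma$ and has $n+1$ jobs in each of the queues $1,\dots,k$. By Lemma~\ref{le:access}, this state communicates with $z_0$. Let $\tau^*$ be the first time that one of these $k$ queues is empty. It suffices to show, for large $n$, that $\PP(\tau^*=\infty)>0$ in case (b), and that $\E\tau^*=\infty$ in case (c).

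Until $\tau^*$, the system follows $\cM_k$, which is independent of the arrivals of users $1,\dots,k$. Cut the path of $\cM_k$ at its returns to $z_\sigma$. The cycles are i.i.d., and their lengths $J_m$ have an exponential tail. In cycle $m$, all saturated users receive the same number $R_m\le J_m$ of assignments, and $\E R_m=r_k\E J_m$. Let $A_{i,m}\le J_m$ be the number of arrivals of user $i\le k$ in that cycle. Define
\begin{align*}
X_i(m)&=n+\sum_{l\le m}(A_{i,l}-R_l),\\
\nu_i&=\min\{m\ge1:X_i(m-1)<R_m\}.
\end{align*}
None of the $k$ queues can empty before cycle $\min_i\nu_i$. Thus, $\tau^*\ge\min_i\nu_i-1$.

If $p_i>r_k$, the walk $X_i$ has positive drift, and the Chernoff bound gives
\begin{align}
\PP(\nu_i=m)\le Ce^{-c(n+m)}. \label{eq:chernoff}
\end{align}
In case (b), this holds for all $i\le k$. A union bound then proves (b).

In case (c), let $\nu$ be the minimum of $\nu_i$ over the users with $p_i>p_k$, with $\nu=\infty$ if there are none. Put $\theta=\nu\wedge\nu_k$ and $X=X_k$. The walk $X$ has mean-zero steps of finite positive variance, and $X(m)\ge0$ for $m<\theta$. We claim that, for large $n$,
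\begin{align}
\E[X(\theta)^+;\theta<\infty]\le n/2. \label{eq:overshoot}
\end{align}

The contribution of $\{\theta=\nu\}$ is at most
\begin{align*}
\sum_m\|n+J_1+\dots+J_m\|_2\,\PP(\nu=m)^{1/2},
\end{align*}
which tends to zero by (\ref{eq:chernoff}). On $\{\theta=\nu_k<\infty\}$, both $X(\theta-1)$ and $X(\theta)$ are less than $J_\theta$. The part with $J_\theta\le n/4$ therefore contributes at most $n/4$.

For the remaining part, note that from any level $x\ge0$, the walk is negative after $(1+x)^2$ steps with probability at least $c$. This follows from the central limit theorem for large $x$, and from the possibility of negative steps for small $x$. Thus, the mean number of visits to $x$ before $\theta$ is at most $C(1+x)^2$, uniformly in $n$. Summing over the value $x$ of $X(\theta-1)$ bounds the remaining part by
\begin{align*}
&\sum_{x\ge0}C(1+x)^2\,\E[J_1;J_1>\max(x,n/4)]\\
&\qquad\le C\,\E[J_1^4;J_1>n/4].
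\end{align*}
This tends to zero, which proves (\ref{eq:overshoot}).

Fix such an $n$, and let $u_m=\PP(\theta>m)$. Optional stopping at $\theta\wedge m$ and (\ref{eq:overshoot}) give $\E[X(m);\theta>m]\ge n/2$. By the Cauchy--Schwarz inequality and Wald's identity,
\begin{align}
\frac{n^2}4\le u_m\E[X(\theta\wedge m)^2]\le u_m\Big(n^2+C\sum_{l<m}u_l\Big). \label{eq:um}
\end{align}
This forces $\sum_mu_m=\infty$, since otherwise $u_m$ would be bounded away from zero. It also gives
\begin{align*}
\sum_{m\le t}u_m^2\ge c\sum_{m\le t}\frac{u_m}{1+\sum_{l<m}u_l}
\ge c\log\Big(1+\sum_{m\le t}u_m\Big),
\end{align*}
so $\sum_mu_m^2=\infty$.

If $k$ is the only user in $[k]$ with rate $p_k$, then $\PP(\min_i\nu_i>m)=u_m$. Otherwise, $p_{k-1}=p_k$ and all earlier users are strictly heavier. Given the path of $\cM_k$ and the arrivals of those heavier users, $\nu_{k-1}$ and $\nu_k$ are independent and identically distributed. Jensen's inequality then gives $\PP(\min_i\nu_i>m)\ge u_m^2$. In both cases, $\E\tau^*=\infty$. \hfill$\square$

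\section{Proofs of Proposition~\ref{pr:closed} and Corollary~\ref{co:closed}}
We first verify (\ref{eq:pgf}). An internal busy period has generating function $\beta$. The wait for an assignment, starting from a free slot, has a generating function $f$ that satisfies $f=\mu+(1-\mu)x(1-q+q\beta)f$. Multiplying $f$ by the generating functions of the service time and of the busy time that follows it gives (\ref{eq:pgf}).

Now consider a stable $\cM_k$ with a fixed order $\sigma$, and count the saturated users as members of $\cS(t)$. Let $\alpha_i(\cS)$ be the rate of assignments to user $i$ made when $\cS(t)=\cS$. Let $\phi$ be the fraction of slots with a free machine and $\cS(t)=\varnothing$. Then
\begin{align}
\sum_{i,\cS}\alpha_i(\cS)\,w_i(\mu(\cS))+2\phi=1. \label{eq:time}
\end{align}
To see this, cut time at the slots that start with a free machine. If user $i$ is assigned in such a slot, the next one comes after a mean time $1/q_i+s/q$. If nobody is assigned, it comes after a mean time $1+q\cdot\frac1q=2$. Unused free slots with set $\cS\ne\varnothing$ occur at rate $(1/\mu(\cS)-1)\sum_i\alpha_i(\cS)$. Adding these contributions gives (\ref{eq:time}).

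The total rate $\sum_\cS\alpha_i(\cS)$ equals $r_k(\sigma)$ for $i\le k$, and $p_i$ for $i>k$. Also, $\phi=0$ for $k\ge1$, and $\phi>0$ for $k=0$. Taking $k=N$ in (\ref{eq:time}) gives $r_N$.

Let $1\le i\le k<N$. Between two consecutive assignments to user $i$, user $k+1$ is assigned at most once. It is assigned exactly once unless its queue is empty throughout, including the two end slots. Thus, $r_k(\sigma)-p_{k+1}$ is the rate of such empty intervals. They occur with positive probability from $z_\sigma$, so $r_k>p_{k+1}$.

Now let $k=N-1$ and $r=r_{N-1}(\sigma)$. An empty interval must start with an assignment made when $\cS(t)=[N-1]$. Given such a start, the interval is empty exactly when user $N$ has no arrival during one round run with sampling probability $\mu_{N-1}$. This has probability $\Gamma$. Hence, $\alpha_i([N-1])=(r-p_N)/\Gamma$ for each $i<N$. All other assignments are made when $\cS(t)=[N]$. Thus, (\ref{eq:time}) becomes
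\begin{align*}
&r\sum_{i<N}w_i(\mu_N)+p_Nw_N(\mu_N)\\
&\quad+\frac{2(N-1)(r-p_N)}{\Gamma}\Big(\frac1{\mu_{N-1}}-\frac1{\mu_N}\Big)=1 .
\end{align*}
This says that $r-p_N$ times the denominator in (\ref{eq:second}) equals $1-p_N/r_N>0$, which proves Proposition~\ref{pr:closed}.

Part (a) of the corollary follows from Theorem~\ref{th:main}. For part (b), if $p<r_N$, then every later step of the test succeeds, because $r_k>p_{k+1}=p_k$. If $p>r_N$, Theorem~\ref{th:main}(b) applies.

For part (c), suppose that the test stops at $k$. In $\cM_k$ with a minimizing order, every user $i$ is then served at rate at most $p_i$. Thus, (\ref{eq:time}) gives $\rho(\mu_{\min})\ge1$, which proves sufficiency. If the system is stable, (\ref{eq:time}) with $k=0$ gives $\rho(\mu_{\max})\le1-2\phi<1$. \hfill$\square$

\section{Proof of Theorem~\ref{th:critical}}
We write $\bar x$ for the mean of the coordinates of a vector $x$, and $\one$ for the all-ones vector. For $x\in\mathbb R^N$, the Cauchy--Schwarz inequality gives
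\begin{align}
(x_i-\bar x)^2\le\frac{N-1}N\sum_j(x_j-\bar x)^2. \label{eq:cs}
\end{align}

\subsection{Part (a)}
If $\mu_N=\mu_{\max}$, then $\rho(\mu_{\max})=1$, and Corollary~\ref{co:closed}(c) applies.

Now assume (\ref{eq:variance}). Start just after a completion with two jobs in every queue, and observe $X=Q-\one$ at the ends of rounds. If a round starts with all $X_i\ge1$, no queue is empty during it. Let $\theta$ be the first round after which some $X_i$ is zero. Up to $\theta$, the vector $X$ is a random walk with steps $\xi_i=A_i-1$. Given $T_{\rm r}$, the $A_i$ are independent binomial$(T_{\rm r},p)$ variables. Since $p\E T_{\rm r}=1$, the steps have mean zero and covariance $(1-p)I+c_{\rm r}^2\one\one^{\sf T}$. Consider the quadratic form
\begin{align*}
G(x)=\bar x^2-\frac{N-1}N\sum_j(x_j-\bar x)^2 .
\end{align*}
We have $G(\one)=1$, and $G(X(\theta))\le0$ by (\ref{eq:cs}). Also,
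\begin{align*}
\E G(\xi)=c_{\rm r}^2-(N-2)(1-p)\ge0 .
\end{align*}
If the system were stable, then $\E\theta<\infty$ by Lemma~\ref{le:access}. Wald's identities would then give $\E G(X(\theta))=1+\E\theta\,\E G(\xi)\ge1$, a contradiction. \hfill$\square$

\subsection{Part (b)}
Let $\ell_i\in[N]$ be the position of user $i$ in the list, and put
\begin{align}
Y_i=Q_i+\ell_i/N. \label{eq:Y}
\end{align}
An assignment to the user in position $j$ lowers that user's coordinate by $j/N$. It lowers the coordinates of the users behind it by $1/N$, and leaves the others unchanged. Thus, an assignment never raises a coordinate, and it lowers their sum by one. If no queue is empty, it changes $Y$ by $-\one/N$.

Let $w=w_1(\mu_-)$, so that $Np=1/w$. Let $\psi(m)$ be the mean number of slots before the next assignment in $\cM_N$, starting from machine state $m$. It does not depend on $N$, and $\psi(\text{free})=2/\mu_--2$. Let $\chi$ indicate an assignment in the current slot, and let $\Delta$ denote a one-step increment. Define
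\begin{align*}
X=Y+\frac{\psi(m)}{Nw}\one,\qquad \zeta=\frac1w-\chi+\frac{\Delta\psi}w .
\end{align*}
If the machine is not free, then $\chi=0$ and $\E\Delta\psi=-1$, so $\E\zeta=0$. If it is free, then $\E\Delta\psi$ equals $w-1-\psi(\text{free})$ given an assignment, and $1$ given none. Hence, in that case,
\begin{align*}
\E\zeta=-\frac2w\Big(\frac{\mu(\cS)}{\mu_-}-1\Big).
\end{align*}

Put $b=2+\max_m\psi(m)/w$ and $\eta=\frac2w(\mu_+/\mu_--1)>0$. Neither depends on $N$, and $|\zeta|\le b$. The states with $\cS\ne\varnothing$ are of two types.
\begin{itemize}
\item \emph{Interior:} $\cS=[N]$ or the machine is not free. Then $\Delta X=(a-p\one)+\zeta\one/N$, where $a$ is the arrival vector. Here $\zeta$ has mean zero and is independent of $a$.
\item \emph{Boundary:} $\cS\ne[N]$ and the machine is free. Then $d=\E\Delta X$ satisfies $\sum_id_i=\E\zeta\le-\eta$ and $\|d\|_1\le b$.
\end{itemize}

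For a constant $\kappa>0$, define
\begin{align*}
V(x)=N^2\bar x^2-\kappa H(x),\qquad H(x)=\sum_ih(x_i,\bar x),
\end{align*}
where $h(x,y)=y^2e^{-x/y}$. With $z=x/y\ge0$, we have
\begin{gather*}
h_x=-ye^{-z},\quad h_y=y(2+z)e^{-z},\quad h_{xx}=e^{-z},\\
h_{xy}=-(1+z)e^{-z},\quad h_{yy}=(2+2z+z^2)e^{-z}.
\end{gather*}
It follows that
\begin{align*}
|\partial_iH|\le2\bar x,\qquad
\big|\partial_i\partial_jH-\ind{i=j}e^{-x_i/\bar x}\big|\le2/N .
\end{align*}
By Jensen's inequality, $\sum_i\partial_i^2H\ge N/e-2$. Also, $\sum_{i,j}\partial_i\partial_jH\ge-2N$.

The function $V$ is homogeneous of degree two, and smooth on the closed orthant away from the origin. For fixed $N$, Taylor's formula therefore bounds the drift of $V(X)$ at interior states by
\begin{align*}
\frac{p(1-p)}2\Big(2N-\kappa\Big(\frac Ne-2\Big)\Big)+b^2\Big(1+\frac\kappa N\Big)+O(1/\bar X).
\end{align*}
As $N\to\infty$, the sum of the first two terms tends to $(2-\kappa/e)/(2w)+b^2$. Fix $\kappa$ so that this limit is negative. At boundary states, the drift is at most
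\begin{align*}
-2(N\eta-\kappa b)\bar X+O(1).
\end{align*}
Finally, $V\ge N(N-\kappa)\bar x^2$. Thus, for each sufficiently large $N$, the function $V(X)$ is non-negative and its drift is below a negative constant outside a finite set. Foster's criterion and Lemma~\ref{le:access} give stability. \hfill$\square$

\subsection{Part (c)}
Here the machine is free with probability $\frac12$ in each slot, independently of the past. Hence, the queues and the list form a Markov chain by themselves. An assignment occurs with probability $\mu(\cS)/2$, and $p=\mu_3/6$. Define $Y$ by (\ref{eq:Y}). When $\cS=[3]$, the increment of $Y$ has mean zero and covariance
\begin{align}
p(1-p)I+\tfrac13p(1-3p)\one\one^{\sf T}=p\,(\Sigma+O(p)), \label{eq:cov}
\end{align}
where $\Sigma=I+\frac13\one\one^{\sf T}$.

For $y\in(0,\infty)^3$, define
\begin{align*}
K(y)=(y_1y_2y_3)^{3/4}(y_1+y_2+y_3)^{-1/4}.
\end{align*}
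Put $u_i=1/y_i$, $t=1/(y_1+y_2+y_3)$ and $v=\sum_i(u_i-\bar u)^2$. Then $\nabla K=Kg$, where $g=(3u-t\one)/4$ has positive entries, and
\begin{align*}
\nabla^2K=K\big(gg^{\sf T}-\tfrac34\mathrm{diag}(u_i^2)+\tfrac14t^2\one\one^{\sf T}\big).
\end{align*}
Therefore,
\begin{align*}
\frac{\mathrm{tr}(\Sigma\nabla^2K)}K
&=\tfrac38(3\bar u-t)^2+\tfrac9{16}v-(3\bar u^2+v)+\tfrac32t^2\\
&=\tfrac38(\bar u-3t)^2-\tfrac32t^2-\tfrac7{16}v .
\end{align*}
Since $\min_iu_i\le3t\le\bar u$, inequality (\ref{eq:cs}) gives $(\bar u-3t)^2\le\frac23v$. Using also $\|u\|_2^2=3\bar u^2+v$, we obtain
\begin{align}
\mathrm{tr}(\Sigma\nabla^2K)\le-K\big(\tfrac3{16}v+\tfrac32t^2\big)\le-cK\|u\|_2^2. \label{eq:K}
\end{align}
The entries of $\nabla^2K$ are at most $CK\|u\|_2^2$ in absolute value. Thus, the last bound in (\ref{eq:K}) remains true, with a smaller $c$, for all matrices in a neighborhood of $\Sigma$.

Let $B=I+\epsilon\one\one^{\sf T}$, with $\epsilon>0$ so small that $B\Sigma B$ lies in the interior of that neighborhood. Put $V(x)=K(Bx)$. This function is homogeneous of degree two. It is smooth and positive on the closed orthant away from the origin. By compactness,
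\begin{align*}
c\|x\|_1\le\partial_iV(x)\le C\|x\|_1 ,
\end{align*}
and $K\|u\|_2^2\ge c$ at $y=Bx$. None of these constants depends on $p$.

When $\cS=[3]$ and $p$ is small, (\ref{eq:cov}) and (\ref{eq:K}) bound the drift of $V(Y)$ by $-cp+O(1/\|Y\|_1)$. When $\varnothing\ne\cS\ne[3]$, an assignment occurs with probability $\frac12$. It raises no coordinate of $Y$ and lowers their sum by one. The drift is then at most
\begin{align*}
(3pC-c/2)\|Y\|_1+O(1).
\end{align*}
Thus, for each sufficiently small $p$, the drift is below a negative constant outside a finite set. Foster's criterion and Lemma~\ref{le:access} give stability. \hfill$\square$

\end{document}
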